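# Robust Average-Reward MDPs with Several Radius Profiles: Minimax-Optimal Tuning and Hedging

Claude

*Autonomous unpublished manuscript*

## Abstract

In a total-variation robust average-reward MDP, each state-action pair has its own uncertainty radius, bounded by $\sigma$. The existing minimax theory fixes one profile of radii before sampling. We study a family of $M$ candidate profiles. In *tuning*, the profile is chosen after the data are seen. In *hedging*, one stationary policy must meet a target under every profile.

Let $H_0$ and $H$ bound the nominal and robust bias spans, and put $\bar H=\min\{H_0,H\}$. We show that, up to logarithmic factors, the minimax sample complexity is

$$
\frac{SA}{\varepsilon^2}\cdot
\begin{cases}
\bar H, & \varepsilon\gtrsim\sigma\bar H,\\
\bar H+d\,\sigma H^2, & \varepsilon\lesssim\sigma\bar H,
\end{cases}
$$

where $d=\min\{S,1+\log_2M\}$ for tuning and $d=S$ for hedging with any $M\ge2$. Thus the extra factor multiplies only the robustness-specific term, and hedging between two profiles is as costly as preparing for all of them. In particular, a policy that balances nominal and robust performance can need about $S$ times more samples than the nominal and robust optimal policies together. The new lower bounds allow adaptive sampling. The upper bounds need neither span knowledge nor a unichain assumption.

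## 1 Introduction

Distributionally robust Markov decision processes evaluate a policy under the worst transition kernel near a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). For continuing tasks, the natural objective is the long-run average reward.

Yang, Chen and Chi (2026), henceforth YCC, determined the sample complexity of this problem for total-variation (TV) balls with local radii at most $\sigma$. At low tolerance it is $SA(\bar H+\sigma H^2)/\varepsilon^2$, a nominal-type term plus a robustness-specific term.

Their model has $SA$ radii, all fixed in advance. A practitioner may instead fit the radii to the same data, or try many choices and keep one. The practitioner may also want one policy that performs well under several choices. The simplest such request is for a policy that is good both nominally and robustly. This leads to our question:

> *How many samples does robust learning require when there is more than one candidate for the local radii?*

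A union bound over the guarantee of YCC handles the choice of one among $M$ profiles. It multiplies the whole rate by $\log M$, which can be of order $SA$ or larger. It gives nothing for a common policy, since that problem has no Bellman optimality equation.

### 1.1 Our contributions

Table 1 gives our answer.

| Task | High tolerance $\varepsilon\gtrsim\sigma\bar H$ | Low tolerance $\varepsilon\lesssim\sigma\bar H$ | Reference |
|---|---|---|---|
| One fixed profile | $\bar H$ | $\bar H+\sigma H^2$ | YCC |
| Tuning over $M$ profiles | $\bar H$ | $\bar H+\min\{S,1+\log M\}\,\sigma H^2$ | **Theorems 1, 2** |
| Hedging over $M\ge2$ profiles | $\bar H$ | $\bar H+S\sigma H^2$ | **Theorems 1, 2** |

*Table 1: Minimax sample complexity in units of $SA/\varepsilon^2$. The omitted logarithmic factors do not involve $M$.*

**Tuning affects only the robustness-specific term.** The nominal-type term is paid once, even if all $SA$ radii are fitted to the data. When $H_0=H$, one can choose among $2^{1/(\sigma H)}$ profiles without changing the rate.

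**Two profiles already cost a factor of $S$.** Separate policies for two profiles cost no more than one, up to constants. A common policy costs $S^2A\sigma H^2/\varepsilon^2$. This holds for the ordinary robust objective over a union of two rectangular sets.

**The robustness–performance frontier is harder than its endpoints.** When $\sigma H\le1$, the same lower bound holds for the nominal model paired with the standard uniform-radius ball. At $H=1/\sigma$, either objective alone takes $\widetilde O(SAH/\varepsilon^2)$ samples. Meeting an attainable pair of targets takes $\widetilde\Theta(S^2AH/\varepsilon^2)$.

### 1.2 Related work

**Robust MDPs.** Shi et al. (2023) obtained the minimax discounted rate for a uniform TV radius. Earlier bounds were quadratic in both $S$ and the horizon, after normalizing the value (Yang, Zhang and Zhang, 2022; Panaganti and Kalathil, 2022). For average reward, Lu, Chen and Si (2026) proved perturbation bounds that are uniform over policies. Their policy-learning rate is $\widetilde O(SAp_\wedge^{-2}H^2/\varepsilon^2)$, where $p_\wedge$ is the smallest positive transition probability.

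YCC is the closest work. We use two of its ideas: splitting the variance around a nominal *anchor*, and hard rows whose useful mass barely exceeds the radius.

**Trade-offs and coupled uncertainty.** Xu and Mannor (2006) studied the robustness–performance trade-off, and Mannor, Mebel and Xu (2012) studied coupled uncertainty, both as planning problems. Wang and Si (2026) showed that history-dependent policies can handle a fixed unknown kernel by learning it online. We use stationary policies, as YCC do.

**Learning for many objectives.** Choosing the *reward* after sampling costs a factor of $S$, or the logarithm of the number of tasks (Jin et al., 2020; Zhang, Ma and Singla, 2020). There the factor multiplies the entire leading term.

**Techniques.** We use span truncation and penalization (Fruit et al., 2018; Zurek and Chen, 2025), leave-one-out arguments (Agarwal, Kakade and Yang, 2020), and tree-shaped hard MDPs (Jaksch, Ortner and Auer, 2010). The testing lemma adapts moment-matching lower bounds for $L_1$ functionals (Cai and Low, 2011; Jiao, Han and Weissman, 2018).

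### 1.3 Paper organization and notation

Section 2 defines the two tasks, Section 3 states the lower bounds, and Section 4 gives the algorithm. Section 5 discusses limitations. All proofs are in the appendices.

**Notation.** We write $\|h\|=\max h-\min h$ for the span, $ph$ for the mean of $h$ under a distribution $p$, and $x\wedge y=\min\{x,y\}$. Vector operations and inequalities are coordinatewise. The letters $c,C$ denote positive universal constants.

## 2 Problem formulation

### 2.1 Tuning and hedging

An MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and an unknown nominal kernel $P^0$. Policies are stationary and may be randomized. Unless stated otherwise, the learner receives $N$ independent samples from each row $P^0_{s,a}$ and forms the empirical kernel $\widehat P$.

Fix $\sigma\in(0,1]$. A *profile* is a vector $\tau\in[0,\sigma]^{SA}$. Let $\mathcal U_\tau(P)$ be the set of kernels $Q$ with $\|Q_{s,a}-P_{s,a}\|_{\rm TV}\le\tau_{s,a}$ for all $(s,a)$. Writing $\rho^\pi_Q(s)$ for the average reward of $\pi$ from state $s$ under $Q$, define

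$$
\rho^{\pi,\tau}=\inf_{Q\in\mathcal U_\tau(P^0)}\min_s\rho_Q^\pi(s),
\qquad
\rho^{\star,\tau}=\sup_\pi\rho^{\pi,\tau}.
$$

The profile $0$ gives the nominal problem, and $\sigma\mathbf 1$ gives the uniform-radius problem. The learner knows a nonempty, possibly infinite family $\Sigma$ of profiles.

**Tuning.** The learner returns a policy $\widehat\pi_\tau$ for every $\tau\in\Sigma$. Its loss is
$$\sup_{\tau\in\Sigma}\big(\rho^{\star,\tau}-\rho^{\widehat\pi_\tau,\tau}\big).$$
A small loss protects every data-dependent choice of $\tau$.

**Hedging.** Given targets $b_\tau\in[0,1]$, the *margin* of a policy is
$$J(\pi)=\inf_{\tau\in\Sigma}\big(\rho^{\pi,\tau}-b_\tau\big).$$
The learner returns one policy $\widehat\pi$ and has loss $\sup_\pi J(\pi)-J(\widehat\pi)$. Zero targets give the robust objective over $\bigcup_\tau\mathcal U_\tau(P^0)$. Varying the targets traces the Pareto frontier.

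### 2.2 Key parameters

Define the Bellman operators

$$
(\mathcal T_P^{\pi,\tau}h)(s)=\sum_a\pi(a\mid s)\Big[r(s,a)+\min_{Q\in\mathcal U_\tau(P)}Q_{s,a}h\Big],
\qquad
\mathcal T_P^\tau h=\max_\pi\mathcal T_P^{\pi,\tau}h,
$$

and omit $P$ when $P=P^0$. Let $H_\tau$ be the least span of a vector $h$ for which $\mathcal T^\tau h-h$ is constant. Define $H_\tau^\pi$ in the same way using $\mathcal T^{\pi,\tau}$. Both are truncated below at $1$ and are infinite if no such vector exists.

An instance is *unichain* if every policy has one recurrent class under every admissible kernel. All the relevant spans are then finite. Indeed, Proposition 3 of YCC, with the remark preceding it, gives a Bellman solution for every unichain product of compact local sets. A fixed policy is a one-action model of this kind.

The class $\mathfrak M(H_0,H,\sigma,M)$ contains the instances with $|\Sigma|\le M$, nominal span at most $H_0$, and $H_\tau\le H$ for all $\tau\in\Sigma$. For hedging, we also require that $\sup J$ be approached by policies with
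$$H^\pi:=\sup_{\tau\in\Sigma}H^\pi_\tau\le H.$$
This requirement is automatic when $M=1$. Throughout,

$$
d=\min\{S,1+\log_2M\}\ \text{ for tuning},\qquad d=S\ \text{ for hedging, where }M\ge2 .
$$

### 2.3 High- and low-tolerance regimes

A single approximate solution of the nominal Bellman equation serves as an anchor for all profiles. Let $g$ attain

$$
G=\min_g\max\Big\{1,\ \|g\|,\ \sigma^{-1}\|\mathcal T^0g-g\|\Big\}.
$$

Put $\bar\rho=\max(\mathcal T^0g-g)$ and $\rho_\circ=\bar\rho-2\sigma G$. Let $\pi_g$ be nominally greedy for $g$.

**Proposition 1 (A common anchor).** *We have $\sigma G\le1$ and $\bar\rho\le2$. For every profile $\tau$, including $\tau=0$,*

$$
G\le H_\tau,\qquad
\rho_\circ+g\le\mathcal T^{\pi_g,\tau}g,\qquad
\rho_\circ\le\rho^{\pi_g,\tau}\le\rho^{\star,\tau}\le\bar\rho .
$$

Hence $G\le\bar H$, and one policy is $2\sigma\bar H$-optimal for every profile. Neither task can be harder than ordinary robust learning unless $\varepsilon$ is below this scale.

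## 3 Minimax sample complexity lower bound

The next theorem allows the learner to choose each sampled pair adaptively.

**Theorem 1.** *Let $A\ge3$, $d\ge C$, $\sigma\le1/3$, $H_0,H\ge1$, and*

$$
0<\varepsilon\le c\,\frac{\min\{1,\sigma\bar H\}}{\log^3S}. \tag{1}
$$

*Consider any of the following tasks:*

*(a) tuning over a suitable family of at most $M$ profiles;*

*(b) hedging over two suitable profiles, with zero targets;*

*(c) hedging over $\Sigma=\{0,\sigma\mathbf 1\}$ with suitable attainable targets, when $H_0=H\le1/\sigma$.*

*Every algorithm that draws at most*

$$
c\,\frac{SA\,d\,\sigma H^2}{\varepsilon^2\log^6S}
$$

*samples has loss greater than $\varepsilon$ with probability at least $1/2$ on some unichain instance in $\mathfrak M(H_0,H,\sigma,M)$.*

**Analysis overview.** In our hedging instances, one profile weights a collection of states by an unknown transition row $p$. The other weights them by the uniform distribution $U$. The action at each such state favors one of the two profiles. The best compromise is therefore governed by $\|p-U\|_{\rm TV}$.

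Estimating this distance takes nearly linearly many samples in the support size, and the learner must compare order $SA$ rows. In tuning, the profile itself selects the favored states.

## 4 A plug-in approach with span certificates

### 4.1 The procedure

Fix a family $\Sigma'$ with targets. A policy $\pi$ has a *$(v,R)$-certificate at $P$* if, for every $\tau\in\Sigma'$, some vector $h_\tau$ satisfies

$$
\|h_\tau\|\le R,\qquad v+b_\tau+h_\tau\le\mathcal T_P^{\pi,\tau}h_\tau .
$$

A certificate at $P^0$ implies $J(\pi)\ge v$. Let $\mathcal R$ contain the powers of two in $[1,8N]$.

**Subroutine $\mathrm{Select}(\Sigma',\kappa)$.**

1. For each $R\in\mathcal R$, find a policy $\pi_R$ with a $(v_R,R)$-certificate at $\widehat P$. Require $v_R$ to be within $R/N$ of the supremum over all policies and certificates with this $R$.
2. Return the $\pi_R$ that maximizes $v_R-24\,\xi R$, where $\xi=\sqrt{\sigma\kappa}+\kappa$.

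For one profile $\tau$ with target zero, Step 1 is implemented as follows. Put $\gamma=1-1/N$ and $\mathrm{clip}_R(V)=V\wedge(\min V+R)$. Solve the contraction equation

$$
V=\mathrm{clip}_R\big(\mathcal T^\tau_{\widehat P}(\gamma V)\big). \tag{2}
$$

Take $h_\tau=\gamma V$, $v_R=\min V/N$, and $\pi_R$ greedy for $\mathcal T^\tau_{\widehat P}h_\tau$.

**Algorithm 1.** Let $\iota=\log(SAN/\delta)$, $\kappa_0=C_0\iota/N$ and $\kappa=d\kappa_0$, where $C_0$ is a large universal constant.

- If $\kappa>\sigma$, return $\mathrm{Select}(\{\sigma\mathbf 1\},\kappa_0)$, run with target zero. In tuning, use this policy for every profile.
- Otherwise, return $\widehat\pi_\tau=\mathrm{Select}(\{\tau\},\kappa)$ with target zero for tuning, or $\widehat\pi=\mathrm{Select}(\Sigma,\kappa)$ for hedging.

### 4.2 The span-agnostic guarantee

**Theorem 2.** *Let $N\ge3$ and $\delta\in(0,1)$. For every MDP and every family with $|\Sigma|\le M$, Algorithm 1 has the following guarantees with probability at least $1-\delta$.*

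*(a) In tuning, simultaneously for all $\tau\in\Sigma$,*

$$
\rho^{\star,\tau}-\rho^{\widehat\pi_\tau,\tau}
\le C\sqrt{\frac{G\iota}{N}}+C\min\Big\{\sigma G,\ H_\tau\sqrt{\frac{\sigma d\iota}{N}}\Big\}.
$$

*(b) In hedging, simultaneously for all families, targets and policies $\pi$,*

$$
J(\pi)-J(\widehat\pi)
\le C\sqrt{\frac{G\iota}{N}}+C\min\Big\{\sigma G,\ (H^\pi+G)\sqrt{\frac{\sigma S\iota}{N}}\Big\}.
$$

**Corollary 1 (Minimax rates).** *Let $S\ge C$, $A\ge3$, $\bar H\ge4$, $\sigma\le1/3$ and $\varepsilon\le0.01$. Up to factors polylogarithmic in $S,A,N$, the least $NSA$ that ensures loss at most $\varepsilon$ with probability $0.9$ throughout $\mathfrak M(H_0,H,\sigma,M)$ is*

$$
\frac{SA\bar H}{\varepsilon^2}\quad\text{if }\varepsilon\ge C\sigma\bar H,
\qquad\quad
\frac{SA(\bar H+d\sigma H^2)}{\varepsilon^2}\quad\text{if (1) holds.}
$$

*Proof.* The upper bounds follow from Theorem 2 and $G\le\bar H$. The class contains single-profile instances. For these, Theorem 1 of YCC gives the lower bound $cSA\bar H/\varepsilon^2$, and also $cSA\sigma H^2/\varepsilon^2$ when $\varepsilon\le0.01\sigma H_0$. This covers the first term and the case of bounded $d$. Our Theorem 1 covers the rest. ∎

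**Analysis overview.** We write each certificate vector as $h=g+u$. The anchor $g$ is one fixed vector, so its estimation error has no factor $d$. The remainder $u$ depends on the policy, profile and data, and needs a uniform bound. However, $u$ has downward drift only $O(\sigma H)$, so its long-run one-step variance is $O(\sigma H^2)$. An explicit quadratic correction to $h$ absorbs both variances and transfers the certificate between $P^0$ and $\widehat P$.

## 5 Discussion

The two terms in the rate of YCC respond differently to ambiguity about the radii. The nominal-type term is shared by all profiles. The robustness-specific term grows with the number of bits tuned, up to $S$, and takes the full factor $S$ once a policy must serve two profiles.

Our results have three limitations. The tolerance threshold is located only up to logarithmic factors. The hedging procedure is not claimed to be computationally efficient. Finally, the rates are worst-case over families of a given size, and particular families may be easier. We do not determine the rate for convex families, or for a pair $\{0,\tau\}$ when $\sigma H\gg1$.

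## Appendix A Proofs for Section 2

### A.1 Standard facts

**Perturbation.** Since $|(Q-p)h|\le\|Q-p\|_{\rm TV}\|h\|$,

$$
\mathcal T_P^{\pi,0}h-\sigma\|h\|\le\mathcal T_P^{\pi,\tau}h\le\mathcal T_P^{\pi,0}h. \tag{3}
$$

**Duality.** For a distribution $p$ and a radius $t\in[0,1]$,

$$
\min_{\|Q-p\|_{\rm TV}\le t}Qh=\max_{\alpha\ge\min h}\big\{p(h\wedge\alpha)-t(\alpha-\min h)\big\}. \tag{4}
$$

The inequality "$\ge$" follows by applying the perturbation bound to $h\wedge\alpha$. For equality, let $\alpha$ be the smallest value of $h$ with $p(h>\alpha)\le t$. Let $Q$ move mass $t$ from the highest-valued states to a minimizer of $h$. This pair makes the two sides equal.

**Verification.** If $\rho+h\le\mathcal T^{\pi,\tau}h$, telescoping under each admissible kernel gives $\rho^{\pi,\tau}\ge\rho$. If the reverse inequality holds, telescoping under a minimizing kernel gives $\rho^{\pi,\tau}\le\rho$. In particular, the constants in the definitions of $H_\tau$ and $H_\tau^\pi$ are $\rho^{\star,\tau}$ and $\rho^{\pi,\tau}$.

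### A.2 Proof of Proposition 1

The minima defining $G$ and the finite spans are attained, by compactness modulo constants. Taking $g=0$ shows $G\le1/\sigma$. If $\mathcal T^\tau h-h$ is constant, then (3) gives $\|\mathcal T^0h-h\|\le\sigma\|h\|$, so $G\le H_\tau$.

At a maximizer of $g$ we have $\mathcal T^0g-g\le1$. Hence $\bar\rho\le1+\sigma G\le2$. Next,

$$
\mathcal T^{\pi_g,\tau}g\ge\mathcal T^0g-\sigma G\ge g+\bar\rho-2\sigma G,
$$

while $\mathcal T^{\pi,\tau}g\le g+\bar\rho$ for every $\pi$. Verification completes the proof. ∎

## Appendix B Proofs for the lower bound

### B.1 A testing problem

There are $2m$ *sites*, with uniform distribution $U$. For $\theta\in(0,1]$ and $x\in[-1,1]^m$, let $p^x$ give the two sites of pair $i$ the probabilities $(1\pm\theta x_i)/(2m)$. Then

$$
D(p^x):=\|p^x-U\|_{\rm TV}=\frac{\theta}{2m}\sum_i|x_i| .
$$

Some set $B$ of $m$ sites satisfies $p^x(B)=\frac12+D(p^x)$.

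There are also $L$ *arms*, with distributions $p_j$ of this form. A sample from arm $j$ is a draw from $p_j$ with probability $\mu$, and a blank otherwise.

**Lemma 1.** *Let $m\ge C$, $L\ge10$ and $\mu,\theta\in(0,1]$. There are $0\le t_0<t_1\le\theta/2$, with $\Delta:=t_1-t_0\ge c\theta/\log m$, for which the following holds. Suppose it is promised that, for some $j^\star$,*

$$
t_1\le D(p_{j^\star})\le t_1+\Delta/4,\qquad D(p_j)\le t_0\quad(j\ne j^\star). \tag{5}
$$

*Every algorithm with a budget of $Lm/(20\mu\theta^2)$ adaptive samples fails to identify $j^\star$ with probability at least $1/2$ on some such instance.*

*Proof.*

**Step 1: Two priors.** Let $k=2\lceil\log m\rceil$. Lemma 1 of Cai and Low (2011) gives laws $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments through order $k$. Their absolute first moments $e_0,e_1$ differ by twice the error of the best uniform degree-$k$ approximation of $|x|$. By Bernstein's theorem on this error, $e:=e_1-e_0\ge c/k$.

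Set $t_0=\frac\theta2(e_0+e/10)$ and $t_1=\frac\theta2(e_1-e/10)$. For $b\in\{0,1\}$, define a *type-$b$ arm* by drawing $x\sim\Pi_b^{\otimes m}$ conditioned on $|m^{-1}\sum_i|x_i|-e_b|\le e/10$. For large $m$, Chebyshev's inequality shows that this event has probability at least $0.99$. The two types satisfy the respective conditions in (5).

**Step 2: One arm.** Take $n=\lfloor m/(\mu\theta^2)\rfloor$ samples under the unconditioned priors. The sequence of blanks and pair labels has the same law under both. Given this sequence, the signs in different pairs are independent.

Suppose pair $i$ occurs $n_i$ times. Its signs $\epsilon\in\{\pm1\}^{n_i}$ have density $\mathbb E\prod_l(1+\theta x_i\epsilon_l)$ relative to the uniform law. The two densities have the same Fourier coefficients through degree $k$. Their degree-$l$ coefficients differ by at most $2\theta^l$. By Parseval's identity, their TV distance is at most

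$$
\Big(\sum_{l>k}\binom{n_i}{l}\theta^{2l}\Big)^{1/2}.
$$

Now $\mathbb E\binom{n_i}{l}\le(n\mu/m)^l/l!$. Summing over pairs and using Jensen's inequality bounds the total distance by $m\sqrt{2/(k+1)!}\le0.01$. After conditioning, the distance is at most $0.03$.

**Step 3: Many arms.** Generate an infinite sample sequence for each arm in advance. Let $E_j$ be the event that the algorithm outputs $j$ or requests more than $n$ samples from arm $j$. The budget is at most $Ln/10$. If all arms independently have type 0, then $\sum_j\mathbb P(E_j)\le1+L/10$, so some $j$ has $\mathbb P(E_j)\le0.2$.

The event $E_j$ depends on arm $j$ only through its first $n$ samples. Giving that arm type 1 therefore leaves $\mathbb P(E_j)\le0.23$. Averaging over this prior proves the lemma. ∎

Below, $B^\star$ denotes a set of $m$ sites with $p_{j^\star}(B^\star)=\frac12+D(p_{j^\star})$.

### B.2 Instance template

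All instances contain a *router*. It consists of an entry state $z$ and a complete binary tree with root $o$ and depth $\ell-2$, where $S/4<2^{\ell-1}\le S/2$.

- State $z$ moves to $o$.
- At internal nodes, actions 1 and 2 move to the children. Every other action *restarts* at $o$.
- At terminal nodes, action $A$ restarts and the other actions are arms.
- Unused states are copies of $z$ and count as router states.

There are at least $SA/12$ arms, and $16\le\ell\le\log_2S$ for large $S$. Put $m=\lfloor d/10\rfloor$. Each construction adds at most $4m+1\le S/2$ states.

Under the nominal router dynamics, a policy started at $z$ either never pulls an arm or pulls one almost surely. In the second case, this takes at least $\ell$ steps, including the pull. Let $\omega$ be the distribution of the arm pulled. In the first case, put $\omega=0$. A *direct* policy follows the path to one arm, pulls it, and restarts everywhere off that path.

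Only the arms' rows will be unknown, and their samples can be simulated from the testing problem. It suffices to show that an output with small loss reveals $j^\star$.

### B.3 The instances for parts (a) and (b)

**Parameters and transitions.** Set

$$
\mu=\frac{\sigma}{100},\qquad
\beta=\min\Big\{1,\frac{\mu\bar H}{8\ell}\Big\},\qquad
q=\frac{8\beta}{H},\qquad
K=\frac\mu q\ge\ell,
$$

and assume $\theta\le1/K$. Add a state $y$ and two states $i,i'$ for each site. These states have reward $\beta$, and the router has reward zero.

| Row | Nominal transitions | Radius |
|---|---|---|
| arm $j$ | $i$ w.p. $\mu p_j(i)$; $y$ w.p. $1/2$; otherwise $z$ | $\mu\nu_j$ |
| $y$ | $i$ w.p. $2\mu U(i)$; otherwise $z$ | $2\mu\nu_y$ |
| $i$ | $z$ w.p. $q$; otherwise $i'$ | $0$ |
| $i'$ | $i$ | $0$ (*safe*) or $\frac{\mu-q}{1-q}$ (*fragile*) |

A profile specifies $\nu_j,\nu_y\in[0,1]$ and which actions at each $i'$ are safe. All other radii are zero.

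**Span constraints and class membership.** Every state can reach $o$ under every policy and admissible kernel, so the instance is unichain. Suppose $\rho+h=\mathcal T^{\pi,\tau}h$, so that $0\le\rho\le\beta$.

Under $P^0$, the expected number of rewarded steps before reaching $o$ is at most $3/q$. Telescoping $\rho+h\le\mathcal T^{\pi,0}h$ up to that time gives $h(s)-h(o)\le3(\beta-\rho)/q$.

Under a minimizing kernel, each pass through the router takes at most $\ell$ steps and ends at $o$ with probability at least $1/4$. Only router steps have reward below $\rho$, so $h(s)-h(o)\ge-4\ell\beta$. Therefore

$$
\|h\|\le\frac{3(\beta-\rho)}q+4\ell\beta\le\frac{3H}8+\frac{\bar H}2\le H .
$$

This covers every policy. It also covers the optimality equations, by taking a greedy policy.

Nominally, a direct policy collects at least $K$ rewarded steps in expectation per $\ell$ router steps. Thus $\beta-\rho^{\star,0}\le\beta\ell/K$. The first inequality above then bounds the nominal span by $3\beta\ell/\mu+\bar H/2\le\bar H$.

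**Average rewards.** Let $w_i$ be the probability that the policy takes a safe action at $i'$. Put

$$
\varphi(w)=\frac{w}{w+K(1-w)},\qquad \varphi_i=\varphi(w_i).
$$

Let $Q$ be the kernel that moves every row's full radius to $z$. At the arms and at $y$, it takes this mass from the sites with the largest $\varphi_i$. Under $Q$, the expected time from $i$ to $z$ is

$$
\frac{2-q}{q+(\mu-q)(1-w_i)}=\frac{2-q}{\mu}\big(1+(K-1)\varphi_i\big).
$$

Define

$$
F_\nu(p,\varphi)=\max_{0\le\alpha\le1}\{p(\varphi\wedge\alpha)-\nu\alpha\},
\qquad
\Psi_\nu(p,\varphi)=1-\nu+(K-1)F_\nu(p,\varphi).
$$

As in (4), $F_\nu$ is the integral of $\varphi$ under $p$ after the top mass $\nu$ is removed. For a policy that pulls an arm, the expected number of rewarded steps between visits to $z$ is therefore

$$
W=\tfrac12+(2-q)\Big[\sum_j\omega_j\Psi_{\nu_j}(p_j,\varphi)+\Psi_{\nu_y}(U,\varphi)\Big].
$$

The renewal-reward formula gives

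$$
\rho^{\pi,\tau}\le\frac{\beta W}{\ell+W}. \tag{6}
$$

A policy that never pulls an arm has average reward zero.

*Equality holds in (6) for a direct policy if $\Psi_{\nu_y}(U,\varphi)\le4$.* To see this, let $(\rho,h)$ be its gain and bias under $Q$, with $h(z)=0$. The bias is zero at copies of $z$ and off the chosen path. It increases by $\rho$ at each step along the path. At a rewarded state, it equals $\beta-\rho$ times the expected time to $z$. That time is at least $100$ from a site and at most $17$ from $y$.

Thus $z$ minimizes $h$, and $Q$ removes mass from the highest-valued successors. It attains the minima in $\mathcal T^{\pi,\tau}h$, which proves equality.

**Scores.** For $t\in[0,1/K]$, define

$$
\nu(t)=\frac12-\frac2K-\frac{K-1}{K}\,t,
\qquad
Z_t(p,\varphi)=t+F_{\nu(t)}(p,\varphi)+\nu(t)-\frac12 .
$$

Substitution gives $\Psi_{\nu(t)}=\frac52+(K-1)Z_t$, while $\Psi_1=0$. If $|B|=m$, then $p^x(B)\ge\nu(t)$, so

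$$
Z_t(p^x,\mathbf 1_B)=t+p^x(B)-\tfrac12. \tag{7}
$$

Let $\Gamma(Z)$ be the right side of (6) at $W=\frac12+(2-q)(\frac52+(K-1)Z)$. It is increasing. For $Z\in[0,1/K]$ we have $W\le\ell$, and hence

$$
\Gamma'(Z)\ge\frac{\beta K}{4\ell}=\frac{\mu H}{32\ell}. \tag{8}
$$

### B.4 Tuning

Reserve one arm as a reference. Give it the distribution $U$ and the parameter $\nu(\bar t)$, where $\bar t=(t_0+t_1)/2$. The other arms satisfy (5) and have $\nu_j=\nu(0)$. Set $\nu_y=1$.

For each set $B$ of $m$ sites, include the profile that makes all actions safe at sites in $B$ and fragile elsewhere. There are at most $4^m\le M$ profiles. Under profile $B$, every policy has $\varphi=\mathbf 1_B$.

By (7), the reference arm always scores $\bar t$. Every other arm $j\ne j^\star$ scores at most $t_0$. Under $B^\star$, arm $j^\star$ scores at least $t_1$. A direct policy attains $\Gamma(Z^\star)$, where $Z^\star\in[\bar t,1/K]$ is the largest score.

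A policy has robust average reward at most $\Gamma(Z^\star-\Delta/4)$ in either of two cases:

- it has $\omega_j>1/2$ for a non-reference arm $j\ne j^\star$;
- the profile is $B^\star$ and $\omega_{j^\star}\le1/2$.

Suppose the tuning loss is below $\mu H\Delta/(128\ell)$. By (8), $j^\star$ is then the only non-reference arm that has weight above $1/2$ in some returned policy.

### B.5 Hedging between two profiles

Let the arms satisfy (5), and use the following profiles with zero targets.

| Profile | $\nu_j$ | $\nu_y$ | Safe actions |
|---|---|---|---|
| $\tau^1$ | $\nu(0)$ | $1$ | action 1 |
| $\tau^2$ | $1$ | $\nu(t_1)$ | all except action 1 |

Write $w_i=\pi(1\mid i')$, $\varphi_i=\varphi(w_i)$ and $\varphi'_i=\varphi(1-w_i)$. By (6), a policy that pulls an arm satisfies

$$
J(\pi)\le\Gamma\Big(\min\Big\{\sum_j\omega_jZ_0(p_j,\varphi),\ Z_{t_1}(U,\varphi')\Big\}\Big). \tag{9}
$$

The direct policy for $j^\star$ with $w=\mathbf 1_{B^\star}$ has margin $\Gamma(t_1)$. The next lemma rules out any advantage from randomizing at the sites.

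**Lemma 2.** *If $Z:=Z_0(p,\varphi)$ and $Z':=Z_{t_1}(U,\varphi')$ are nonnegative, then $Z+Z'\le D(p)+t_1$.*

*Proof.* The two corresponding values $F,F'$ are at least $1/K$. Hence so are their maximizers $\alpha,\alpha'$. Put

$$
f=1\wedge\frac\varphi\alpha,\qquad
f'=1\wedge\frac{\varphi'}{\alpha'},\qquad
\zeta=\frac1K\Big(\frac1\alpha+\frac1{\alpha'}-2\Big).
$$

We have $pf=\nu(0)+F/\alpha\ge\frac12+Z+(1/\alpha-1)/K$. Adding the analogous bound for $Uf'$ gives

$$
pf+Uf'\ge1+Z+Z'-t_1+\zeta. \tag{10}
$$

We claim that $f+f'\le1+\zeta$ at every site. Note that $\varphi'_i=\chi(\varphi_i)$, where

$$
\chi(x)=\frac{1-x}{1-x+K^2x}
$$

is a decreasing convex involution of $[0,1]$.

If $\varphi_i\ge\alpha$, then $f'_i\le K\chi(\alpha)\le(1/\alpha-1)/K\le\zeta$, which gives the claim. The case $\varphi'_i\ge\alpha'$ is symmetric. The remaining values of $\varphi_i$, if any, form the interval $(\chi(\alpha'),\alpha)$. On its closure, $f_i+f'_i=\varphi_i/\alpha+\chi(\varphi_i)/\alpha'$ is convex in $\varphi_i$, and both endpoints are already covered.

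Consequently $pf+Uf'\le D(p)+U(f+f')\le D(p)+1+\zeta$. Comparing with (10) proves the lemma. ∎

Suppose $\omega_{j^\star}\le1/2$ and $Z_{t_1}(U,\varphi')\ge t_1-\Delta/8$. Lemma 2 gives $Z_0(p_j,\varphi)\le D(p_j)+\Delta/8$ for every $j$; this bound is trivial for negative scores. By (5), the average score is at most $t_1-\Delta/4$.

It follows from (9) that every policy with $\omega_{j^\star}\le1/2$ has $J(\pi)\le\Gamma(t_1-\Delta/8)$. By (8), a loss below $\mu H\Delta/(256\ell)$ therefore reveals $j^\star$.

**Conclusion of parts (a) and (b).** Take $\theta=C\varepsilon\log^2S/(\sigma H)$. Both loss thresholds then exceed $\varepsilon$. Condition (1) ensures $\theta\le8\beta/(\mu H)=1/K$. Lemma 1 gives the lower bound

$$
\frac{cLm}{\mu\theta^2}\ge\frac{c\,SA\,d\,\sigma H^2}{\varepsilon^2\log^4S}. \qquad ∎
$$

### B.6 The nominal model and the uniform radius

**Parameters and transitions.** Let $\mu=\sigma$ and $\beta=\sigma H/(4\ell)$, and let the arms satisfy (5). The router now has reward $\beta$. Each site is one state, and there are three further states.

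| Row | Reward | Nominal transitions |
|---|---|---|
| arm $j$ | $\beta$ | $i$ w.p. $\sigma p_j(i)$; otherwise $z$ |
| site, action 1 | $\beta$ | wait |
| site, other actions | $\beta$ | bonus w.p. $3/4$; otherwise $z$ |
| wait | $\beta$ | bonus w.p. $2\sigma$; otherwise stay |
| bonus | $2\beta$ | $z$ w.p. $2\sigma$; otherwise stay |
| fail | $0$ | bonus w.p. $\sigma$; $i$ w.p. $\sigma U(i)$; otherwise stay |

No perturbation of radius $\sigma$ disconnects any state from $o$, so the instance is unichain. Write $w_i=\pi(1\mid i)$.

**Robust average reward.** Define $V=1$ on the router and

$$
V(\text{bonus})=\tfrac43,\quad
V(\text{wait})=\tfrac76,\quad
V(i)=\tfrac54-\tfrac\sigma3-\tfrac{1-2\sigma}{12}w_i,\quad
V(\text{fail})=\tfrac12\sum_iU(i)V(i).
$$

The state "fail" minimizes $V$. Remove the top mass $\sigma$ from each row, integrate $V$ against the remainder, and add $\sigma r/\beta$. The results are:

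- router, including the arms: $\sigma+(1-\sigma)=1$;
- bonus: $2\sigma+\frac43(1-3\sigma)+2\sigma=\frac43$;
- wait: $\sigma+\frac43\sigma+\frac76(1-2\sigma)=\frac76$;
- site: $\frac76-\frac\sigma6$ for action 1 and $\frac54-\frac\sigma3$ otherwise, averaging to $V(i)$;
- fail: $\sigma\sum_iU(i)V(i)+(1-2\sigma)V(\text{fail})=V(\text{fail})$.

Hence $h=\beta V/\sigma$ satisfies $\mathcal T^{\pi,\sigma\mathbf 1}h=h+\beta V(\text{fail})$. This gives

$$
\rho^{\pi,\sigma\mathbf 1}=\Gamma_1(Uw),\qquad
\Gamma_1(x)=\frac\beta2\Big(\frac54-\frac\sigma3-\frac{1-2\sigma}{12}x\Big),\qquad
\Gamma_1'\le-\frac\beta{72}.
$$

**Nominal average reward.** Let $x=\sum_j\omega_j\,p_jw$. If the policy pulls an arm, a cycle from $z$ spends at least $\ell$ steps in the router. In expectation it spends $\sigma$ steps at sites, $x/2$ in "wait", and $(3+x)/8$ in "bonus". Therefore

$$
\rho^{\pi,0}\le\Gamma_0(x):=\beta+\beta\,\frac{3+x}{8\ell+8\sigma+3+5x},
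$$

with equality for direct policies. The bound also holds for a policy that never pulls, whose gain is $\beta$. Since $\ell\ge16$, we have $\Gamma_0'\ge\beta/(12\ell)$ on $[0,1]$.

**Span constraints.** The robust biases above have span at most $4\beta/(3\sigma)\le H$. The one with $w=0$ solves the robust optimality equation. Nominally, every policy reaches $o$ from every state in expected time at most $\ell+1+2/\sigma\le\ell/\sigma$. Every nominal bias therefore has span at most $4\beta\ell/\sigma=H$.

**Conclusion of part (c).** Set $b_0=\Gamma_0(\frac12+t_1)$ and $b_{\sigma\mathbf 1}=\Gamma_1(\frac12)$. The direct policy for $j^\star$ with $w=\mathbf 1_{B^\star}$ meets both targets.

If $\omega_{j^\star}\le1/2$, then (5) gives $x\le Uw+t_1-3\Delta/8$. Either $Uw\ge\frac12+\Delta/8$, or $x\le\frac12+t_1-\Delta/4$. In both cases $J(\pi)\le-\beta\Delta/(48\ell)$.

Take $\theta=C\varepsilon\log^3S/(\sigma H)$, which is at most $1$ by (1). A loss of at most $\varepsilon$ then forces $\omega_{j^\star}>1/2$. Lemma 1 gives the lower bound $cS^2A\sigma H^2/(\varepsilon^2\log^6S)$. This completes the proof of Theorem 1. ∎

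## Appendix C Proofs for the upper bound

### C.1 The single-profile solver

Let $\mathcal F$ be the map on the right side of (2). It is monotone and satisfies $\mathcal F(V+t)=\mathcal F(V)+\gamma t$ for constants $t$. Thus it is a $\gamma$-contraction. It preserves $[0,N]^S$, so its fixed point $V$ lies there, and $\|V\|\le R$.

For $h=\gamma V$,

$$
\mathcal T_{\widehat P}^{\pi_R,\tau}h\ge V\ge h+\min V/N .
$$

This is the required certificate.

Now suppose some policy has a $(v,R)$-certificate $h'$ at $\widehat P$, and shift $h'$ into $[-R,0]^S$. Then $\gamma h'\ge h'$, and clipping fixes $v+h'$. Hence $\mathcal F(h'+Nv)\ge h'+Nv$. Monotone iteration gives $V\ge h'+Nv$, so $v_R\ge v-R/N$. Thus (2) implements Step 1 of Select.

### C.2 Concentration

Call a vector $f$ *$\kappa$-accurate* if, at every pair $(s,a)$ and for both $P\in\{P^0,\widehat P\}$,

$$
|(\widehat P_{s,a}-P^0_{s,a})f|\le\sqrt{\kappa\,\mathrm{Var}_{P_{s,a}}f}+\kappa(\|f\|+1). \tag{11}
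$$

Call $h$ *$\kappa$-regular* if $h-g$ and the $S$ vectors $[h-h(s')]_+$ are $\kappa$-accurate.

**Lemma 3.** *With probability at least $1-\delta$, all of the following hold.*

*(i) The anchor $g$ is $\kappa_0$-accurate and $\kappa_0$-regular. The vectors $\gamma V$ from (2), for $\tau=\sigma\mathbf 1$ and all $R\in\mathcal R$, are $\kappa_0$-regular.*

*(ii) Every vector is $S\kappa_0$-regular.*

*(iii) In tuning with $d<S$, the vectors $\gamma V$ for all $\tau\in\Sigma$ and $R\in\mathcal R$ are $d\kappa_0$-regular. So is one fixed minimum-span optimal bias for each $\tau\in\Sigma$ with $H_\tau<\infty$.*

*Proof.*

**Step 1: Fixed vectors.** Suppose $f$ is independent of the samples at $(s,a)$. Bernstein's inequality and its empirical version (Maurer and Pontil, 2009, Theorem 4) give (11) at that pair, with probability $1-\delta'$ and $\kappa=C\log(4/\delta')/N$. A union bound proves the claims about $g$ and the fixed biases.

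**Step 2: All vectors.** Apply Step 1 to the state indicators, with $\kappa'=C\iota/N$. Suppressing $(s,a)$, we obtain

$$
|\widehat P(s')-P^0(s')|\le\sqrt{\kappa'P(s')}+2\kappa'
$$

for both choices of $P$. Multiply by $|f(s')-Pf|$ and sum over $s'$. The Cauchy–Schwarz inequality gives

$$
|(\widehat P-P^0)f|\le\sqrt{S\kappa'\,\mathrm{Var}_Pf}+2S\kappa'\|f\| .
$$

This proves (ii).

**Step 3: Empirical fixed points.** Fix $\tau$, $R$ and $(s,a)$. For $x\in[0,N]$, replace the worst-case expectation at $(s,a)$ in (2) by the constant $x$. The resulting fixed point $V^x$ is independent of the samples at $(s,a)$, and $\|V^x-V^{x'}\|_\infty\le N|x-x'|$.

The original $V$ equals $V^x$ when $x$ is its own worst-case expectation at that pair. Thus some $x$ on a grid of spacing $N^{-2}$ has $\|V-V^x\|_\infty\le1/N$.

Apply Step 1 to the $S+1$ test vectors of $\gamma V^x$ at every grid point, with a parameter $\kappa'\ge1/N$. Passing to $\gamma V$ changes each test vector by at most $2/N$ in the supremum norm. The left side of (11) and the span change by at most $4/N$, and each standard deviation changes by at most $2/N$. So (11) persists with $11\kappa'$.

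The union bound has $\mathrm{poly}(S,A,N)$ terms per profile. Since $\iota+\log M\le d\iota$ when $d<S$, this proves (i) and (iii) for large $C_0$. ∎

### C.3 Transferring a certificate

Fix a family $\Sigma'$. Put $b^\star=\sup_{\tau\in\Sigma'}b_\tau$ and $v_\circ=\rho_\circ-b^\star$. By Proposition 1, $\pi_g$ has a $(v_\circ,G)$-certificate at $P^0$, and

$$
\sup_\pi J(\pi)\le v_\circ+2\sigma G. \tag{12}
$$

In the next two lemmas, $\kappa\ge\kappa_0$ is arbitrary, $\xi=\sqrt{\sigma\kappa}+\kappa$, and $g$ is assumed $\kappa_0$-accurate.

**Lemma 4 (Certificate transfer).** *Let $P',P''$ be $P^0,\widehat P$ in either order. Suppose $\pi$ has a $(v,R)$-certificate at $P'$ whose vectors are $\kappa$-regular, with $R\ge1$. Put $\bar R=R+G$. Then $\pi$ has a $(v-E,2\bar R)$-certificate at $P''$, where*

$$
E=7\sqrt{\kappa_0G}+24\,\xi\bar R+[v_\circ-v]_+ .
$$

*Proof.* Fix $\tau\in\Sigma'$, and choose $\tau'\in\Sigma'$ with $b_{\tau'}\ge b^\star-\sigma R$. By (3), the vector $h_{\tau'}$ also works for $\tau$, at a level lower by $\sigma R$. Taking the better of $h_\tau$ and $h_{\tau'}$ gives a regular $h$ with $\|h\|\le R$ and

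$$
\rho+h\le\mathcal T_{P'}^{\pi,\tau}h,\qquad
\rho\ge\max\{v+b_\tau,\ v+b^\star-2\sigma R\}. \tag{13}
$$

Let $u=h-g$. Fix a state $s$ and arbitrary rows $Q_a$ within TV distance $\tau_{s,a}$ of $P''_{s,a}$. Write $Q=\sum_a\pi(a\mid s)Q_a$ and $r^\pi=\sum_a\pi(a\mid s)r(s,a)$.

**Step 1: The one-step error.** For action $a$, let $\alpha$ be the maximizer in (4) for $P'_{s,a}$ described in Appendix A.1. Using the same $\alpha$ for $P''_{s,a}$ shows that $Q_ah$ falls below the worst-case expectation at $P'_{s,a}$ by at most

$$
|(\widehat P_{s,a}-P^0_{s,a})(h\wedge\alpha)| .
$$

Decompose $h\wedge\alpha=g+u-[h-\alpha]_+$. Since $P'_{s,a}(h>\alpha)\le\sigma$, the last vector has variance at most $\sigma R^2$ under $P'_{s,a}$. For $f\in\{g,u\}$,

$$
\mathrm{Var}_{P''_{s,a}}f\le P''_{s,a}(f-Q_af)^2\le\mathrm{Var}_{Q_a}f+\sigma\bar R^2 .
$$

Apply (11) to the three vectors and average over $a$. By Jensen's inequality and the law of total variance, the sum of the three averaged absolute errors is at most

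$$
e:=\sqrt{\kappa_0\mathrm{Var}_Qg}+\sqrt{\kappa\,\mathrm{Var}_Qu}+3\sqrt{\sigma\kappa}\,\bar R+6\kappa\bar R .
$$

Together with (13) and the definition of $\bar\rho$, this gives

$$
r^\pi+Qh-h(s)\ge\rho-e,\qquad
r^\pi+Qg-g(s)\le\bar\rho+\sigma G+e. \tag{14}
$$

**Step 2: Drift bounds.** The second inequality in (14) and Proposition 1 give $Qg-g(s)\le3+e$. Subtracting the two inequalities and using (13) gives

$$
u(s)-Qu\le\bar\rho-\rho+\sigma G+2e\le[v_\circ-v]_++3\sigma\bar R+2e .
$$

For any vector $0\le f\le B$,

$$
\mathrm{Var}_Qf\le Qf^2-f(s)^2+2B\,[f(s)-Qf]_+ . \tag{15}
$$

**Step 3: A quadratic correction.** Set

$$
\lambda_0=\min\Big\{\frac1{4G},\sqrt{\frac{\kappa_0}G}\Big\},\qquad
\lambda_1=\frac1{\bar R}\min\Big\{\frac18,\sqrt{\frac\kappa\sigma}\Big\},
$$

$$
\Phi=\lambda_0(\max g-g)^2+\lambda_1(u-\min u)^2 .
$$

Apply (15) to $\max g-g$ and $u-\min u$. Since $2\lambda_0G+4\lambda_1\bar R\le1$, Step 2 yields

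$$
\lambda_0\mathrm{Var}_Qg+\lambda_1\mathrm{Var}_Qu
\le Q\Phi-\Phi(s)+e+6\sqrt{\kappa_0G}+6\sqrt{\sigma\kappa}\,\bar R+[v_\circ-v]_+ .
$$

On the other hand, the arithmetic–geometric mean inequality gives

$$
2e\le\lambda_0\mathrm{Var}_Qg+\lambda_1\mathrm{Var}_Qu+\frac{\kappa_0}{\lambda_0}+\frac\kappa{\lambda_1}+6\sqrt{\sigma\kappa}\,\bar R+12\kappa\bar R .
$$

Here $\kappa_0/\lambda_0\le\sqrt{\kappa_0G}+4\kappa\bar R$ and $\kappa/\lambda_1\le\sqrt{\sigma\kappa}\,\bar R+8\kappa\bar R$. Combining the two displays shows $e\le Q\Phi-\Phi(s)+E$. By (14),

$$
r^\pi+Q(h+\Phi)-(h+\Phi)(s)\ge\rho-E\ge v+b_\tau-E .
$$

The vector $\Phi$ does not depend on $s$ or the rows $Q_a$. Also $\|h+\Phi\|\le R+G/4+\bar R/8\le2\bar R$. Thus $h+\Phi$ is the required vector for $\tau$. ∎

### C.4 Selection

**Lemma 5.** *Suppose all certificate vectors used by $\mathrm{Select}(\Sigma',\kappa)$ are $\kappa$-regular. Suppose some policy has a $(v,B)$-certificate at $P^0$ with $\kappa$-regular vectors, where $v\ge v_\circ$ and $B\ge G$. Then the output satisfies*

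$$
J(\widehat\pi)\ge v-C\big(\sqrt{\kappa_0G}+\xi B\big).
$$

*Proof.* We have $\xi\ge1/N$, and the margins of two policies differ by at most $1$. So we may assume $B\le N$.

By Lemma 4, the given policy has a certificate at $\widehat P$ with level $v-7\sqrt{\kappa_0G}-48\xi B$ and span $4B$. Choose $R\in\mathcal R\cap[4B,8B)$. Then

$$
v_R-24\xi R\ge v-E_1,\qquad E_1:=7\sqrt{\kappa_0G}+248\,\xi B .
$$

The selected $\widehat R$ satisfies the same inequality. In particular, $[v_\circ-v_{\widehat R}]_+\le E_1$. Applying Lemma 4 in the other direction gives

$$
J(\widehat\pi)\ge v_{\widehat R}-7\sqrt{\kappa_0G}-24\xi(\widehat R+G)-E_1\ge v-3E_1. \qquad ∎
$$

### C.5 Proof of Theorem 2

Work on the event of Lemma 3, which supplies all the regularity used below. For hedging we use only parts (i) and (ii), and these do not depend on the family or the targets. For tuning, apply the argument to each family $\{\tau\}$ with target zero.

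**Case $\kappa\le\sigma$.** Here $\xi\le2\sqrt{\sigma\kappa}\le2\sigma$. Lemma 5, applied to $\pi_g$, gives

$$
J(\widehat\pi)\ge v_\circ-C\big(\sqrt{\kappa_0G}+\sqrt{\sigma\kappa}\,G\big). \tag{16}
$$

With (12), this proves the bound with $\sigma G$ in the minimum.

For the other bound in hedging, let $H^\pi<\infty$. If $J(\pi)<v_\circ$, then (16) suffices. Otherwise the biases of $\pi$ form a $(J(\pi),H^\pi+G)$-certificate at $P^0$, and Lemma 5 applies.

For tuning, use a minimum-span optimal bias and its greedy policy. They form a $(\rho^{\star,\tau},H_\tau)$-certificate. Proposition 1 gives $\rho^{\star,\tau}\ge\rho_\circ$ and $H_\tau\ge G$, so Lemma 5 applies again.

**Case $\kappa>\sigma$.** Apply Lemma 5 to the family $\{\sigma\mathbf 1\}$, the parameter $\kappa_0$, and the policy $\pi_g$. For every profile $\tau$,

$$
\rho^{\widehat\pi,\tau}\ge\rho^{\widehat\pi,\sigma\mathbf 1}
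\ge\rho_\circ-C\big(\sqrt{\kappa_0G}+\sqrt{\sigma\kappa_0}\,G+\kappa_0G\big).
$$

We may assume $\kappa_0G\le1$, since otherwise the theorem is trivial. Because $\sigma G\le1$, the expression in parentheses is at most $3\sqrt{\kappa_0G}$. By Proposition 1, the loss in either task is at most $2\sigma G+C\sqrt{\kappa_0G}$.

Finally, $\sigma G\le\sqrt{\sigma\kappa}\,G$ in this case, so both bounds in the minimum hold. Substituting $\kappa_0=C_0\iota/N$ and $\kappa=d\kappa_0$ completes the proof. ∎
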